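# MINIMAX BAG DESIGN FOR AUC EVALUATION WITH REPEATED STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact response means of $m$ equal-sized groups, or bags, confine the area under the ROC curve (AUC) of a fixed model to an interval. When instances have distinct scores and separate response probabilities, the best worst-case width is known to be $1/m$, under an integrality condition. That result leaves open the case in which instances with the same feature state share a probability. We show that repetition changes the exponent. If states have distinct scores and each occurs at least $r$ times, some partition has worst-case width $O_r(m^{-r})$, for every bag size and every prevalence. For arbitrary multiplicities we bound the minimax width by a weighted sum of the powers $m^{-s}$, with weights given by the share of instances of multiplicity $s$. Matching lower bounds hold once there are enough states. When all multiplicities equal $r$ and $r$ divides $m$, repeated perfect shuffling gives width at most $(r/m)^r$. Ties between different states cost at most one factor of $m$ in the upper bound, and this loss is unavoidable at multiplicity two.

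## 1 INTRODUCTION

An evaluator who sees only group averages of the response cannot usually compute a model's AUC. Many assignments of response probabilities reproduce the averages, and their AUC values fill an interval. The curator who forms the groups controls its length.

Anonymous (2027) posed the problem of minimising this length over partitions into $m$ bags of capacity $n$. Their Theorem 4 assumes distinct scores and a separate probability for each instance. It shows that grouping adjacent ranks is minimax optimal, with width $1/m$, when $n$ times the prevalence is an integer. They also introduced a model in which all occurrences of a feature state share one probability. For that model they gave linear programs for the width, a local search, and enumerations on up to sixteen instances, but no general optimality guarantee.

We extend the minimax theorem to shared probabilities. Each occurrence of a state can carry one digit of its rank, in a base proportional to $m$. The difficulty is to arrange this when every bag must be exactly full and states of different multiplicities are interleaved. The capacity constraint matters: with tied scores it can destroy the gain.

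The paper makes three contributions.

- For equal multiplicities $r$, we give an explicit design of width at most $(r/m)^r$, a lower bound for all designs, and an exact minimax value among layered designs. The case $r=1$ contains the earlier theorem (Theorem 1).
- Our main result bounds the minimax width for every multiplicity profile, bag count, capacity and prevalence, with matching lower bounds when states are numerous (Theorem 2).
- We bound the cost of ties and find a parity obstruction to exact identification (Theorem 6 and Proposition 7).

## 2 Related Work

**AUC from grouped data.** The formulation, the affine form of AUC and the single-bag range used below come from Anonymous (2027), the closest earlier work. Cormode & Markov (2023) obtain error $O(1/m)$ from an equi-depth score histogram, and $O(1/m^2)$ under a smoothness assumption. Xu & Tan (2026) derive sharp intervals for given ordered bins under a limit on within-bin information. We impose no relation between the probabilities of different states.

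**Bag curation and partial identification.** Chen et al. (2023), Javanmard et al. (2024) and Agarwal et al. (2025) choose bags for training. Polo et al. (2024) and Moon (2026) bound a target under given marginal or aggregate constraints. Our upper bounds use the linear certificates familiar from optimal recovery (Micchelli & Rivlin, 1977). The case of a zero residual is the row-span criterion of Anonymous (2027).

**Digits, shuffles and quantisation.** Counting multisets and representing integers by digits are the classical bounds for finite additive bases (Rohrbach, 1937). Our problem adds the requirement that every basis element be used exactly $n$ times. The permutation in Section 4 is the generalised perfect shuffle (Diaconis et al., 1983; Medvedoff & Morrison, 1987). Encoding successive residuals is the idea of multistage quantisation (Juang & Gray, 1982), and Lemma 5 uses the alteration method (Alon & Spencer, 2016).

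## 3 Problem Formulation

We use the shared-state model of Anonymous (2027). Separate probabilities correspond to all multiplicities being one.

**3.1 Design Inputs and Evaluation Target.** There are $N=mn$ rows and $K$ states. State $a$ has $r_a$ rows, which share a score and a response probability $u_a$. A *world* is a vector $u\in[0,1]^K$ with $\sum_a r_au_a=N\pi$, where the prevalence $\pi\in(0,1)$ is fixed. Put $p=\min\{\pi,1-\pi\}$. *Distinct scores* means that different states have different scores.

Number the rows $0,\dots,N-1$ by increasing score, keeping each state's rows consecutive. Let $a(i)$ be the state of row $i$. The *position* $x_a$ is the mean number of all rows that have the score of $a$. Let $\chi_{ij}$ be $1$, $1/2$ or $0$ according as row $i$ scores above, equal to or below row $j$. The target is

$$\mathrm{AUC}(u)=\frac{\sum_{i,j}u_{a(i)}(1-u_{a(j)})\chi_{ij}}{N^2\pi(1-\pi)}.$$

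Since $\chi_{ij}+\chi_{ji}=1$, the quadratic part of the numerator is the constant $-N^2\pi^2/2$. Also $\sum_j\chi_{ij}=x_{a(i)}+1/2$. Hence any two worlds satisfy

$$\mathrm{AUC}(u)-\mathrm{AUC}(v)=\frac{\sum_a r_ax_a(u_a-v_a)}{N^2\pi(1-\pi)}.\tag{1}$$

**3.2 Compatible Worlds and Minimax Width.** A partition $B$ of the rows into $m$ bags is *balanced* if every bag has $n$ rows. Two worlds are *compatible* if they give the same mean in every bag. Let $\mathsf W(B\mid u)$ be the largest minus the smallest AUC among worlds compatible with $u$. Define

$$\overline{\mathsf W}(B)=\max_u\mathsf W(B\mid u),\qquad \mathsf W^\star=\min_{B\text{ balanced}}\overline{\mathsf W}(B).$$

Thus $\overline{\mathsf W}(B)$ is the maximum of (1) over compatible pairs, and it is at most one. The map $u\mapsto\mathbf 1-u$ preserves widths, so proofs may assume $\pi=p$.

## 4 Equal Multiplicities and Explicit Designs

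In this section scores are distinct and every state has $r$ rows. Number the states $0,\dots,K-1$ by score. Then $x_a=ra+(r-1)/2$, and (1) becomes

$$\mathrm{AUC}(u)-\mathrm{AUC}(v)=\frac{\sum_a a(u_a-v_a)}{K^2\pi(1-\pi)}.\tag{2}$$

**4.1 Layered and Shuffled Assignments.** A partition is *layered* if its bags can be divided into $r$ layers, each containing exactly one row of every state. For $r=1$ every partition is layered.

Suppose $m=rq$, so that $K=qn$. Treat the sorted states as a deck and cut it into $q$ piles of $n$. These piles are the bags of the first layer. Interleave the piles perfectly and cut again to obtain the next layer. Formally, set

$$T(jn+t)=qt+j\qquad(0\le j<q,\ 0\le t<n).$$

The *shuffle design* $B^{\rm sh}$ puts the $i$th row of state $a$ in bag $d_i(a)=\lfloor T^{i-1}(a)/n\rfloor$ of layer $i$. It is balanced because $T$ is a permutation.

**4.2 Widths and Optimality.** For an integer $k\ge0$ write

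$$\psi(k)=k^2\pi(1-\pi)-f(1-f),\qquad f=k\pi-\lfloor k\pi\rfloor.$$

**Theorem 1 (Equal multiplicities).** *Suppose scores are distinct and every multiplicity is $r$. The following hold at every prevalence.*

*(a) Every partition into $m$ bags, of any sizes, satisfies*

$$\mathsf W(B\mid\pi\mathbf 1)\ge\binom{m+r-1}{r}^{-1}-\frac1K.$$

*In the remaining parts let $m=rq$ for an integer $q$.*

*(b) The shuffle design satisfies $\overline{\mathsf W}(B^{\rm sh})\le(r/m)^r$.*

*(c) If $K=kq^r$ for an integer $k$, the minimum of $\overline{\mathsf W}$ over layered partitions into $m$ bags, of any sizes, is $q^r\psi(k)/\{K^2\pi(1-\pi)\}$. A balanced partition attains it and also minimises the width at $\pi\mathbf 1$ in this class. The value is $(r/m)^r$ when $k\pi$ is an integer.*

*(d) If $K$ divides $q^r$, then $\mathsf W^\star=0$.*

Appendix A.1 gives the proof. At $r=1$, part (c) contains Theorem 4 of Anonymous (2027). For balanced partitions, the removal of their integrality condition also follows by combining two statements in their paper. The substantive extension is to $r\ge2$.

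By (a), identifying AUC in every world requires $\binom{m+r-1}{r}\ge K$. By (d), $rK^{1/r}$ bags suffice when $K$ is an $r$th power.

When $r$ divides $n$, adjacent-rank grouping keeps each state in one bag, and the proof of (a) shows that its width is at least $1/m-1/K$. For example, take $r=2$ and 4,096 bags of 256 rows. Adjacent ranks leave worst-case width above $2.4\times10^{-4}$, the shuffle leaves less than $2.4\times10^{-7}$, and the design in (d) leaves zero.

## 5 Arbitrary Multiplicities and the Minimax Rate

We now drop all assumptions on multiplicities and divisibility.

**5.1 The Rate.** Fix an integer $R\ge1$. For $s<R$, let $\sigma_s$ be the fraction of rows whose state has multiplicity $s$. Let $\sigma_R$ be the fraction with multiplicity at least $R$. Put

$$\Phi_R=\sum_{s=1}^R\min\Bigl\{1,\frac{\sigma_s}{p}\Bigr\}\,m^{-s}.$$

Throughout, $C_R$ denotes a constant that depends only on $R$.

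**Theorem 2 (Minimax width with shared states).** *Suppose scores are distinct.*

*(a) For every pool and all $m$ and $n$, there is one balanced partition $B$ such that, at every prevalence,*

$$\overline{\mathsf W}(B)\le C_R\,\Phi_R.$$

*(b) Suppose all multiplicities are at most $R$, and each multiplicity $s$ that occurs belongs to at least $2m^s$ states. Then at each prevalence some ordering of the states by score has $\mathsf W^\star\ge\Phi_R/(16R^2)$.*

*(c) Suppose the least multiplicity is $r$, and that it belongs to at least $2m^r$ states, which hold a fraction $\sigma$ of the rows. Then, for every ordering and prevalence,*

$$\frac{\sigma^2}{8m^r}\le\mathsf W^\star\le\frac{C_r}{m^r}.$$

Taking $R=r$ in (a) gives width $O_r(m^{-r})$ whenever every state occurs at least $r$ times. Taking $R=2$ and fixing the prevalence gives $O(\sigma_1/m+1/m^2)$, so only unrepeated rows contribute at order $1/m$. The design needs no reference probabilities.

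**5.2 A Residual-Sorting Design.** Split the rows of each state into nonempty *chunks*. Give each chunk $C$ a *target* $y_C$, so that the targets within state $a$ sum to $r_ax_a$. Give each bag $j$ a real *weight* $\lambda_j$. If $j(i)$ is the bag of row $i$, the *residual* of $C$ is

$$e_C=y_C-\sum_{i\in C}\lambda_{j(i)}.$$

**Lemma 3 (Residuals bound the width).** *Suppose the chunks are divided into families, and family $t$ has at most $\alpha_tN$ chunks, each with $|e_C|\le\varepsilon_tN$. Then*

$$\overline{\mathsf W}(B)\le4\sum_t\min\{1,\alpha_t/p\}\,\varepsilon_t.$$

We therefore want each row to shrink its chunk's residual by a factor of order $m$. The next two lemmas concern items with real values. When an item joins a weighted group, its *remainder* is its value minus that weight. A *cell* is an interval closed on the left and open on the right.

**Lemma 4 (Sorting).** *Suppose all values lie in $[0,qh)$ and each of its $q$ cells of length $h$ contains at least $n$ items. The items can be split into weighted groups of exactly $n$, and fewer than $n$ leftover items of weight zero, so that every remainder lies in $[0,2h)$.*

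Sorting alone cannot be repeated, because the remainders may leave cells empty. The following lemma restores coverage at the next scale. It assumes nothing about where the values lie within their cells. A *block* consists of nine consecutive cells of length $h$, with $n$ designated items in each.

**Lemma 5 (Restoring coverage).** *Let $k\ge2$ be an integer. Given $21k$ disjoint blocks, one can choose at most one weighted group of exactly $n$ designated items from each block, so that the remainders of the chosen items lie in $[0,2h)$ and each of the $k$ equal cells of $[0,2h)$ contains at least $2n$ of them.*

With $2n$ items per cell, half can supply Lemma 5 while the other half secure the hypothesis of Lemma 4. Appendices A.2–A.4 prove the lemmas and iterate this step. Appendix A.5 creates the initial coverage, which is where distinct scores are used. Appendix A.6 proves the lower bounds.

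## 6 Tied Scores and Arithmetic Obstructions

Ties can leave large gaps between targets. Spending one row of some chunks fills these gaps, and this expense cannot always be avoided.

**Theorem 6 (The cost of ties).** *(a) For arbitrary scores, $\mathsf W^\star\le C_R\,m\,\Phi_R$.*

*(b) Suppose every multiplicity is two, $4$ divides $n$, and scores take two values. If the number of states with the higher score is an odd multiple of $n/4$, every balanced partition has $\mathsf W(B\mid\pi\mathbf 1)\ge1/\{2(1-p)m\}$.*

For duplicated states, the worst-case order is therefore $m^{-2}$ without ties and $m^{-1}$ with them. The argument for (b) also obstructs exact identification with distinct scores.

**Proposition 7 (Parity obstruction).** *Suppose scores are distinct, every multiplicity is two, $4$ divides $n$, and $m$ is odd. Every balanced partition has $\mathsf W(B\mid\pi\mathbf 1)\ge1/\{(1-p)mK\}$.*

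This covers the twelve-row layout enumerated by Anonymous (2027), where it gives a flat-world width above $1/18$. With Theorem 2(a), it also shows that $\mathsf W^\star$ has order $m^{-2}$ for $n=4$ and odd $m$, although there are only $2m$ states. Both results are proved in Appendix A.7.

## 7 Conclusion

The minimax width $1/m$ is the first of a sequence of rates indexed by multiplicity. With distinct scores, each further occurrence of every state gains a factor of order $m$, even with exact capacities and at extreme prevalence.

These results require exact population means and exactly shared probabilities, so they do not apply to realised counts. Our proof gives $C_R=e^{O(R^2)}$, which is large, whereas the constants in Theorem 1 are small. We do not determine the order for every pool with few states, or the cost of ties at multiplicity three or more.

## REFERENCES

S. Agarwal, Y. Makhija, R. Saket, and A. Raghuveer. Aggregating data for optimal learning. In *UAI*, 2025.

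N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

Anonymous. Bag design for model evaluation from aggregate labels. Submitted to ICLR, 2027.

L. Chen, G. Fu, A. Karbasi, and V. Mirrokni. Learning from aggregated data: Curated bags versus random bags. arXiv:2305.09557, 2023.

G. Cormode and I. Markov. Federated calibration and evaluation of binary classifiers. *Proceedings of the VLDB Endowment*, 2023. arXiv:2210.12526.

P. Diaconis, R. L. Graham, and W. M. Kantor. The mathematics of perfect shuffles. *Advances in Applied Mathematics*, 4:175–196, 1983.

A. Javanmard, M. Fahrbach, and V. Mirrokni. PriorBoost: An adaptive algorithm for learning from aggregate responses. In *ICML*, 2024.

B.-H. Juang and A. H. Gray. Multiple stage vector quantization for speech coding. In *ICASSP*, 1982.

S. Medvedoff and K. Morrison. Groups of perfect shuffles. *Mathematics Magazine*, 60:3–14, 1987.

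C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum, 1977.

S. Moon. Partial identification of individual-level parameters using aggregate data in a nonparametric model. *Econometric Reviews*, 45:681–702, 2026.

J. Petersen. Die Theorie der regulären graphs. *Acta Mathematica*, 15:193–220, 1891.

F. M. Polo, S. Maity, M. Yurochkin, M. Banerjee, and Y. Sun. Weak supervision performance evaluation via partial identification. In *NeurIPS*, 2024.

H. Rohrbach. Ein Beitrag zur additiven Zahlentheorie. *Mathematische Zeitschrift*, 42:1–30, 1937.

H. Xu and T. Tan. Sharp identification and finite-sample inference for AUC from binned data. arXiv:2611.41458, 2026.

## A Proofs

### A.1 Proof of Theorem 1

We first record three properties of $\psi$.

**Range.** Over $w\in[0,1]^k$ with $\sum_tw_t=k\pi$, the sum $\sum_{t=0}^{k-1}tw_t$ is maximised by the vector $w^+$ that fills coordinates from the top. It is minimised by the vector $w^-$ that fills them from the bottom. At integer mass $b$ the difference is $b(k-b)$, and it is linear between integers. At mass $k\pi$ it is therefore $\psi(k)$. For integers $a_0<\dots<a_{k-1}$, the sequence $a_t-t$ is nondecreasing, so

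$$\sum_ta_t(w_t^+-w_t^-)\ge\psi(k).\tag{3}$$

**Size.** An integer-valued random variable with mean $k\pi$ has variance at least $f(1-f)$. Applying this to the binomial distribution gives

$$k(k-1)\pi(1-\pi)\le\psi(k)\le k^2\pi(1-\pi).\tag{4}$$

**Convexity.** Let $H$ interpolate $x^2$ linearly between integers. Then $\psi(k)=k^2p-H(kp)$. The slope of $H$ increases by two at each integer and $p\le1/2$, so

$$H(x+p)-2H(x)+H(x-p)=2\sum_{j\in\mathbb Z}(p-|x-j|)_+\le2p.$$

The second difference of $k^2p$ is $2p$. Thus $\psi$ is convex on the nonnegative integers.

**Part (a).** The *signature* of a state is the multiset of bags containing its rows. Suppose at most $M$ signatures occur, with class sizes $k_1,\dots,k_M\ge0$. Redistributing probability within a class preserves every bag mean. Use $w^+$ in every class for one world and $w^-$ for another. Both are compatible with $\pi\mathbf 1$, so (2)–(4) and Cauchy–Schwarz give

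$$\mathsf W(B\mid\pi\mathbf 1)\ge\frac{\sum_c\psi(k_c)}{K^2\pi(1-\pi)}\ge\frac{\sum_ck_c^2-K}{K^2}\ge\frac1M-\frac1K.\tag{5}$$

We may always take $M=\binom{m+r-1}{r}$.

**Part (b).** The definition of $T$ gives $qa=(K-1)\lfloor a/n\rfloor+T(a)$. Iterating,

$$a=(K-1)\sum_{i=1}^rq^{-i}d_i(a)+q^{-r}T^r(a).$$

The function $d_i$ is constant on each bag of layer $i$. Compatible worlds therefore satisfy $\sum_ad_i(a)(u_a-v_a)=0$. Since $T^r$ is a permutation,

$$\sum_aa(u_a-v_a)=q^{-r}\sum_aT^r(a)(u_a-v_a)\le q^{-r}\psi(K).$$

Now apply (2) and (4).

**Part (c).** A layered partition with $m_i$ bags in layer $i$ has at most $\prod_im_i\le q^r$ signatures. Take $M=q^r$ in the first inequality of (5). Convexity gives $\sum_c\psi(k_c)\ge q^r\psi(k)$, which proves the lower bound at the flat world.

For the upper bound, write $a=kD(a)+t(a)$ with $0\le t(a)<k$. In layer $i$, group states by the $i$th base-$q$ digit of $D(a)$. Each bag has $K/q=n$ rows, and compatible worlds agree on $\sum_aD(a)u_a$. Let $w_t$ be the mean of $u_a$ over states with $t(a)=t$. Then $\sum_tw_t=k\pi$ and $\sum_at(a)u_a=q^r\sum_ttw_t$. This quantity varies by at most $q^r\psi(k)$.

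**Part (d).** Distributing prime factors gives $K=k_1\cdots k_r$ with every $k_i$ dividing $q$. Expand $a$ in mixed radix with these bases. Each value of digit $i$ is taken by $K/k_i=n(q/k_i)$ states. Cut the $i$th rows of these states into bags of size $n$. Every digit is constant on the bags of its layer, and $a$ is a linear combination of its digits. Hence (2) vanishes on compatible pairs. ∎

### A.2 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $u,v$ be compatible, and put $z_C=u_a-v_a$ for each chunk $C$ of state $a$. Each bag weight multiplies a bag sum of $u-v$, which is zero. The numerator of (1) is therefore

$$\sum_Cy_Cz_C=\sum_Ce_Cz_C.$$

We have $|z_C|\le1$ and $\sum_C|z_C|\le\sum_ar_a|u_a-v_a|\le2pN$. Family $t$ thus contributes at most $\min\{\alpha_t,2p\}\varepsilon_tN^2$. The denominator is at least $pN^2/2$. ∎

**Proof of Lemma 4.** Sort the items. Set aside the lowest ones, fewer than $n$, so that the number left is divisible by $n$. Those set aside lie in the first cell. Cut the rest into consecutive groups of $n$, each weighted by its least value. A group meeting two nonadjacent cells would contain all the items of an intermediate cell and at least two more, which is impossible. Every remainder therefore lies in $[0,2h)$. ∎

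### A.3 Proof of Lemma 5

Put $h'=2h/k\le h$. Translate each block to $[0,9h)$, which only shifts its weight, and consider only its designated items. Any window $[\lambda,\lambda+2h)$ inside a block contains a whole cell and meets at most three. It thus holds between $n$ and $3n$ items.

For block $j$, take the largest number of items in a cell of length $h'$ placed anywhere inside $[2h,7h)$. Let $D_j\ge1$ be the minimum of this number and $n$. Order the blocks by $D_j$. Call the first $18k$ *light* and the last $3k$ *heavy*, and let $D$ be the largest light value.

**Random choices in light blocks.** Independently in each light block, choose the weight $\lambda$ uniformly in $[2h,5h]$. Then choose a uniform $n$-subset of the items in $[\lambda,\lambda+2h)$.

Fix one of the $k$ output cells, $J=[\alpha,\alpha+h')$. The interval $[2h+\alpha+h',\,5h+\alpha]$ lies in the block and has length at least $2h$, so it holds at least $n$ items. For each of their values $v$,

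$$\Pr(v-\lambda\in J)=\frac{h'}{3h}=\frac2{3k}.$$

Given this event, the item is chosen with probability at least $1/3$. Let $X$ count the remainders in $J$ from all light blocks. Then

$$\mu=\mathbb EX\ge18k\cdot\frac{2n}{9k}=4n.$$

The windows lie in $[2h,7h)$, so each block contributes between $0$ and $D$ to $X$. Independence gives $\operatorname{Var}X\le D\mu$. By Chebyshev's inequality,

$$\Pr(X<2n)\le4D/\mu\le D/n.$$

Hence some outcome has at most $kD/n$ output cells with fewer than $2n$ remainders. Fix such an outcome.

**Repair from heavy blocks.** A heavy block has at least $D$ items in some $[\gamma,\gamma+h')\subseteq[2h,7h)$. To serve a deficient cell $J=[\alpha,\alpha+h')$, use the weight $\lambda=\gamma-\alpha$. Its window lies in $[0,9h)$ and contains these items. Choose $n$ items in the window, including $D$ of them. This adds at least $D$ remainders to $J$.

Each deficient cell needs at most $\lceil2n/D\rceil\le3n/D$ heavy blocks. In total we need at most $(kD/n)(3n/D)=3k$, which is the number available. ∎

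### A.4 Iterating the Two Steps

We build the bags successively. A row is *free* until it is placed in a full bag of $n$ rows or *parked*. Parked rows have weight zero. Once no row is free, the number of parked rows is a multiple of $n$, because $N$ is. We then cut them into bags of weight zero, so the final partition is balanced.

During the construction, the residual of a chunk is its target minus the weights of its placed rows. Put $\kappa=9\cdot21=189$.

**Lemma 8 (Iteration).** *Let $d\ge1$ and $k\ge2$ be integers, and put $q=\kappa^{d-1}k$. Suppose every chunk with a free row has its residual in $[0,L)$. Suppose each of the $q$ equal cells of $[0,L)$ contains the residuals of at least $2n$ chunks that have at least $d$ free rows. Then the partition can be completed so that a chunk with $f\ge1$ free rows ends with its residual in $[0,L(2/k)^{\min\{f,d\}})$.*

**Proof.** Each chunk with a free row offers one such row as an item, valued at the chunk's residual. Put $h=L/q$, so that $2h\le2L/k$.

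If $d=1$, apply Lemma 4, turn its full groups into bags, and park all other free rows.

If $d>1$, designate in each cell $n$ items whose chunks have at least $d$ free rows. The cells form $21q'$ blocks, where $q'=q/\kappa\ge2$. Apply Lemma 5 with parameter $q'$. Every cell retains at least $n$ unchosen items, so Lemma 4 applies to all the unchosen items. Turn the full groups from both lemmas into bags, and park the leftovers.

Each participating chunk has used one row and now has its residual in $[0,2h)$. The chunks chosen in Lemma 5 give the hypothesis with $d-1$, $q'$ and $2h$ in place of $d$, $q$ and $L$. Induction completes the proof. ∎

### A.5 Upper Bound in Theorem 2

**Parameters.** Put $\eta=1/(144R)$. Let $r\le R$ be the least index with $\sigma_r\ge\eta$, and let $\tau=\sum_{s<r}\sigma_s$. Then

$$\tau\le1/144,\qquad m^{-r}\le\Phi_R/\eta.\tag{6}$$

If $r=1$, make each row a chunk whose target is its number. Group adjacent rows and weight each bag by its least row number. All residuals lie in $[0,N/m)$, so Lemma 3 and (6) give the result.

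Now let $r\ge2$ and $k=\lfloor m/(r^2\kappa^r)\rfloor$. If $k<2$, then $m$ is bounded in terms of $R$, and the result follows from (6) and $\overline{\mathsf W}\le1$. Otherwise put

$$\delta=\frac2k,\qquad q=\kappa^{r-2}k,\qquad Q=4\kappa q,\qquad g=\frac{rN}Q,\qquad\ell=\frac N{2Q}.$$

These choices give

$$\delta\le\min\{1,4r^2\kappa^r/m\},\qquad4Q\le m,\qquad\ell\ge23r^2n,\qquad4g\le\delta N.\tag{7}$$

A state of multiplicity below $r$ forms one *short* chunk. Split every other state into *long* chunks of consecutive rows, with sizes between $r$ and $2r-1$. The target of a chunk is the sum of its row numbers. Since scores are distinct, the targets within state $a$ sum to $r_ax_a$.

**Step 1: finding batches.** For $0\le i<Q$, let $I_i=[ig,(i+1)g)$, and let $S_i$ be the set of rows with numbers in $[2i\ell,(2i+1)\ell)$. The cells $I_i$ partition $[0,rN)$. Call $i$ *bad* if at least $\ell/2$ rows of $S_i$ lie in short chunks, and *good* otherwise. The number of bad indices is at most

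$$2\tau N/\ell=4\tau Q\le Q/36.$$

Let $i$ be good. At most two chunks cross the ends of $S_i$. The long chunks contained in $S_i$ therefore hold at least $\ell/2-4r\ge6r^2n$ rows. There are at least $3rn$ such chunks and only $r$ possible sizes, so $3n$ of them have a common size $s$. Divide these into three *batches* of $n$ chunks.

Their targets lie in $[2is\ell,(2i+1)s\ell)$, an interval of length $s\ell<g$. If $s=r$, this interval is contained in $I_i$. For any $s$, we can *move* a batch to any prescribed cell $I_j$. To do so, place one row of each of its chunks in a new bag, and choose the weight that translates their residuals into $I_j$.

**Step 2: covering the range.** For each good $i$ with $s>r$, move its first two batches to $I_i$. Every good cell now contains the residuals of its first two batches, and these chunks have at least $r$ free rows.

To each bad cell, move the third batch of a different good index. There are enough good indices to do this. Call the chunks so moved *weakened*. They have at least $r-1\ge1$ free rows, and their number is at most $4\tau Qn\le\tau N$.

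**Step 3: the first round.** Merge the cells $I_i$ in pairs into cells of length $h=2g$. These form $Q/18=42q$ runs of nine. At most $Q/36=21q$ runs contain a bad index, so we may select $21q$ runs that contain none.

In each merged cell of these runs, designate one second batch, using one free row of each chunk valued at its residual. Apply Lemma 5 with parameter $q$, and turn the groups into bags. Each of the $q$ equal cells of $[0,4g)$ now contains the residuals of at least $2n$ chosen chunks, and these have at least $r-1$ free rows.

Every unchosen chunk offers items as follows.

- An unmoved chunk of size greater than $r$ offers two rows, each valued at half its target.
- Every other chunk offers one free row, valued at its residual.

All these values lie in $[0,rN)$. Each $I_i$ contains at least $n$ items: its first batch if $i$ is good, and a weakened batch if $i$ is bad. Apply Lemma 4 with cell length $g$, form the bags, and park the leftovers. The new residual of each unchosen chunk is the sum of one or two remainders in $[0,2g)$.

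All chunks now have residuals in $[0,4g)\subseteq[0,\delta N)$. A short chunk of size $s$ has $s-1$ free rows. A weakened chunk has at least $r-2$, and every other long chunk has at least $r-1$.

**Step 4: completion.** Apply Lemma 8 with $d=r-1$ and $L=4g$. Chunks without a free row keep their residuals. The final residuals are nonnegative and at most $\delta^sN$ for short chunks of size $s$, at most $\delta^{r-1}N$ for weakened chunks, and at most $\delta^rN$ for all others. Lemma 3 gives

$$\overline{\mathsf W}(B)\le4\Bigl(\sum_{s<r}\min\{1,\sigma_s/p\}\delta^s+\min\{1,\tau/p\}\delta^{r-1}+\delta^r\Bigr).$$

The middle term is at most the first sum, since $\delta\le1$ and $x\mapsto\min\{1,x\}$ is subadditive. By (6) and (7), the right side is at most $C_R\Phi_R$. No step of the construction used $\pi$. This proves (a), and taking $R$ to be the least multiplicity gives the upper bound in (c). ∎

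### A.6 Lower Bounds in Theorem 2

Let $S$ be a set of $K'\ge2m^s$ states of multiplicity $s$, whose positions are pairwise at least $\Delta$ apart. Put $\sigma=sK'/N$. We show that every partition into $m$ bags satisfies

$$\overline{\mathsf W}(B)\ge\min\Bigl\{1,\frac\sigma p\Bigr\}\frac{\Delta K'}{8Nm^s}.\tag{8}$$

The states of $S$ fall into at most $m^s$ signature classes. In a class of size $k$, set $z_a=1$ on the highest $\lfloor k/2\rfloor$ states and $z_a=-1$ on the lowest $\lfloor k/2\rfloor$. Set $z_a=0$ on all other states. Every bag sum of $z$ is zero.

Pairing the low and high states in order shows that the class contributes at least $\Delta\lfloor k/2\rfloor\lceil k/2\rceil\ge\Delta k(k-1)/4$ to $\sum_ax_az_a$. By Cauchy–Schwarz,

$$\sum_ax_az_a\ge\frac\Delta4\Bigl(\frac{K'^2}{m^s}-K'\Bigr)\ge\frac{\Delta K'^2}{8m^s}.$$

Assume $\pi=p$ and put $\theta=\min\{1,2p/\sigma\}$. Let $w=\theta/2$ on $S$. On the other states, if there are any, let $w=(p-\theta\sigma/2)/(1-\sigma)\in[0,1/2]$. Then $w\pm\theta z/2$ are compatible worlds of prevalence $p$. By (1), their AUC difference is at least

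$$\frac{\theta s\Delta K'^2}{8m^sN^2p}=\frac{\theta\sigma}p\cdot\frac{\Delta K'}{8Nm^s}.$$

This proves (8).

For (c), let $S$ contain all states of multiplicity $r$. Their positions are at least $\Delta=r$ apart, so $\Delta K'/N=\sigma$. Also $\min\{1,\sigma/p\}\ge\sigma$, and (8) gives the claim.

For (b), choose $s$ whose term in $\Phi_R$ is at least $\Phi_R/R$. Let $S$ contain all states of that multiplicity, and put them at every $\lfloor K/K'\rfloor$th place in the score order. Consecutive states have positions at least one apart, so we may take $\Delta=K/(2K')$. Since $N\le RK$, we get $\Delta K'/N\ge1/(2R)$. Now (8) gives $\Phi_R/(16R^2)$. ∎

### A.7 Proofs of Theorem 6 and Proposition 7

**Theorem 6(a).** Define $r,\tau,k,\delta,q$ and the chunks as in Appendix A.5. If $r=1$ or $k<2$, the claim follows from (6) and $\overline{\mathsf W}\le1$. Otherwise give a chunk $C$ of state $a$ the target $|C|x_a$. All targets lie in $[0,L)$, where $L=2rN$.

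There are at least $(1-\tau)N/(2r)\ge3qn$ long chunks. Sort $3qn$ of them by target and cut them into $3q$ consecutive batches of $n$. The spans of these batches sum to less than $L$, so at least $2q$ batches have span below $L/q$. Move two such batches into each of the $q$ equal cells of $[0,L)$.

Every long chunk still has at least $r-1$ free rows. Lemma 8 with $d=r-1$ leaves residuals of at most $2r\delta^sN$ for short chunks of size $s$, and at most $2r\delta^{r-1}N$ for long chunks. Lemma 3, (6) and (7) give $\overline{\mathsf W}(B)\le C_Rm\Phi_R$.

**The obstruction.** Let every multiplicity be two and let $4$ divide $n$. A balanced partition defines an $n$-regular multigraph whose vertices are the bags and whose edges are the states. Loops count twice towards the degree. We use Petersen's theorem (1891): the edges of a finite $2d$-regular multigraph split into $d$ spanning 2-regular subgraphs, called factors.

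Suppose the states carry integers $c_a$ whose sum is an odd multiple of $n/4$. Let $t_1\le\dots\le t_{n/2}$ be the sums of $c_a$ over the $n/2$ factors. Set $z_a=-1$ on the first $n/4$ factors and $z_a=1$ on the rest. Every bag sum of $z$ is zero. With the integer $t=t_{n/4}$,

$$\sum_ac_az_a=\sum_i|t_i-t|\ge\Bigl|\sum_ac_a-\frac{nt}2\Bigr|\ge\frac n4.$$

The worlds $u=\pi\mathbf 1+pz$ and $v=\pi\mathbf 1-pz$ are compatible with the flat world and satisfy

$$\sum_ac_a(u_a-v_a)\ge pn/2.\tag{9}$$

**Theorem 6(b).** Let $c_a$ indicate the higher score. The two positions differ by $N/2$. By (1) and (9), the AUC difference is at least

$$\frac{N\cdot pn/2}{N^2p(1-p)}=\frac1{2(1-p)m}.$$

**Proposition 7.** Take $c_a=a$ for $0\le a<K$. The sum is $K(K-1)/2=(n/4)\,m(K-1)$. This is an odd multiple of $n/4$, because $m$ is odd and $K=mn/2$ is even. By (2) and (9), the AUC difference is at least

$$\frac n{2K^2(1-p)}=\frac1{(1-p)mK}.\qquad∎$$
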